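# An Order-optimal Approach for Stochastic Continuum-armed Bandit with Exact Penalties and Minima of Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalty turns a bandit problem with smooth constraints into an unconstrained one, but the new reward has corners along unknown curved surfaces. We show that these corners cost almost nothing. Suppose the mean reward on $[0,1]^d$ is the minimum of a fixed number of unknown functions of Matérn or Hölder smoothness $\nu$, and only a noisy value of the minimum is observed. Then an optimistic method has regret $\tilde O(T^{(\nu+d)/(2\nu+d)})$, which is the optimal rate for a single smooth function. For the squared exponential kernel its regret is $T^{1/2+o(1)}$. No norm bound on the reward can give these rates: every norm ball containing the penalized Matérn rewards has minimax regret $\Omega(T^{(d+1)/(d+2)})$. Our proof combines a one-sided eluder dimension with a Ramsey theorem for polynomials. We also show that a penalty preserves the smooth rate for every $\nu$ exactly when it vanishes to odd order, so the linear penalty does and the quadratic one does not. Finally, we determine the tradeoff between regret and constraint violation under penalized observations.

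## 1 Introduction

In a stochastic continuum-armed bandit (Agrawal, 1995), a learner picks points $x_1,\dots,x_T$ in $\mathcal X=[0,1]^d$ and sees a noisy value of an unknown function $F$ at each one. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big[\sup_x F(x)-F(x_t)\Big].$$

The attainable regret depends on smoothness. Up to logarithms, it is $T^{(d+1)/(d+2)}$ for Lipschitz functions (Kleinberg et al., 2008). It is $T^{(\nu+d)/(2\nu+d)}$ for Hölder functions of order $\nu$, and for the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel (Scarlett et al., 2017; Liu et al., 2021; Li and Scarlett, 2022). This exponent tends to $1/2$ as $\nu$ grows.

Shi and Eryilmaz (2022) used kernel methods to maximize $f$ under unknown nonconvex constraints $g_j\le0$. They run an unconstrained algorithm on a penalized reward such as

$$F(x)=f(x)-\kappa\sum_{j=1}^m\Lambda(g_j(x)),\tag{1}$$

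and they assume that $F$ has bounded norm in some RKHS. However, the penalties they propose for noiseless constraints have a corner at zero. Even for analytic $f$ and $g$, the function

$$f-\kappa[g]^+=\min\{f,\ f-\kappa g\}$$

is generally not differentiable on the unknown surface $\{g=0\}$. This leaves two questions about the penalty approach. Can a learner who sees only $F$ still benefit from the smoothness of $f$ and $g$? If so, for which penalties?

We answer both questions. The first answer holds for any reward of the form

$$F(x)=\min\{h_1(x),\dots,h_k(x)\},\tag{2}$$

where the learner sees neither the separate pieces nor which piece is active. Our contributions are the following.

- We show that any convex symmetric class containing the penalized Matérn rewards forces regret $\Omega(T^{(d+1)/(d+2)})$, however large $\nu$ is. No choice of kernel or norm for $F$ can therefore certify more than the Lipschitz rate (Section 4).
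- Our main result is that (2) can nevertheless be optimized with regret $\tilde O(T^{(\nu+d)/(2\nu+d)})$, which is optimal. For the squared exponential (SE) kernel the regret is $\sqrt T e^{O((\log\log T)^2)}$. These bounds hold even when an adversary chooses the available actions in each round (Section 5).
- We classify penalties by their order of vanishing $p$ at zero. Odd orders preserve the smooth rate. Even orders force regret $\Omega(T^{(2p+d)/(4p+d)})$ at every smoothness level (Section 6.1).
- For the linear penalty, we give matching upper and lower bounds on regret and constraint violation (CV) as functions of $\kappa$ (Section 6.2).

### 1.1 Related Works

| | Reward | Observed | Regret |
|---|---|---|---|
| Kleinberg et al. (2008) | Lipschitz | $F$ | $\tilde O(T^{\frac{d+1}{d+2}})$ |
| Agarwal et al. (2011) | Concave, convex domain | $F$ | $\tilde O(\sqrt T)$ |
| Liu et al. (2021); Li and Scarlett (2022) | One $\nu$-smooth function | $F$ | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ |
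| This work | Minimum of $\nu$-smooth functions | $F$ | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ |
| This work | Minimum of SE functions | $F$ | $T^{1/2+o(1)}$ |
| This work | Minimum of polynomials, any action sets | $F$ | $\tilde O(\sqrt T)$ |

Table 1: Regret from scalar observations. The dimension, the degree and the number of pieces are fixed, and $\tilde O$ hides powers of $\log T$.

#### 1.1.1 Constrained and Nonsmooth Continuum-armed Bandits

Later work on constrained kernel bandits fits a separate model to each function (Zhou and Ji, 2022; Lu and Paulson, 2022; Xu et al., 2023). This avoids the corner, but it requires separate observations of the functions. Convex bandit methods allow corners, but they need concavity and a convex domain. Singh (2021) studied Besov classes, which allow localized irregularities, and found no gain over the Hölder classes containing them. We know of no earlier bound for (2) whose exponent tends to $1/2$ as the pieces become smoother.

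#### 1.1.2 Eluder Dimension and Ramsey Theory

Our algorithm follows the optimistic least-squares template of Russo and Van Roy (2013), applied on small cubes as in Liu et al. (2021). The counting argument of Section A.3 is also due to Russo and Van Roy. Their eluder dimension is polynomially large for (2), as is its fixed-center version (Foster et al., 2021). The reason is the one known for ReLU functions (Dong et al., 2021; Li et al., 2022).

Li et al. (2022) applied Ramsey's theorem to eluder sequences of binary classes, and polynomial bounds of that kind appear in the preprint *Shattering, Stars, and Thresholds* (2026). Polynomial Ramsey bounds for semi-algebraic relations, and the recursion we use for them, go back to Alon et al. (2005). Tidor and Yu (2024) use polynomial partitioning to track the degree in related results. What is new here is that the *one-sided* eluder dimension stays small under minima, together with the consequences for regret.

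## 2 Preliminaries on Smooth Functions and Polynomials

A *Matérn ball* or *SE ball* is the set $\{\|h\|_{\mathcal H}\le B\}$ in the RKHS on $\mathcal X$ of the corresponding normalized kernel. Its members satisfy $|h|\le B$. The Matérn-$\nu$ norm is equivalent to the Sobolev norm of order $\nu+d/2$. In particular, it is controlled by finitely many derivatives on a neighborhood of $\mathcal X$, and a fixed smooth bump rescaled to radius $w\le1$ has norm $O(w^{-\nu})$.

The *Hölder ball* consists of functions whose derivatives up to order $\lceil\nu\rceil-1$ are bounded by $B$, the highest ones being $(\nu-\lceil\nu\rceil+1)$-Hölder with constant $B$.

We use three tools. The first and third are standard, and their proofs are included in the Supplementary Material.

**Lemma 1.** *Let $W\subseteq\mathcal X$ be a cube of side $w$.*

1. *A member of the Matérn or Hölder ball is within $CBw^\nu$, on $W$, of a polynomial of degree at most $\lceil\nu\rceil$.*
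2. *For each $n\ge1$, a member of the SE ball is within $CB2^{-n}$, on $\mathcal X$, of a polynomial of degree at most $n$.*
3. *If $\psi\in C^\infty(\mathbb R)$ and $h$ is in the Matérn ball, then $\psi\circ h$ is within $C'w^\nu$, on $W$, of a polynomial of degree at most $C'$. If $\psi$ is entire and $h$ is in the SE ball, then $\psi\circ h$ is within $C'2^{-n}$, on $\mathcal X$, of a polynomial of degree at most $n^2$.*

*Here $C$ depends only on $d$ and the kernel or Hölder order, and $C'$ also depends on $B$ and $\psi$.*

Write $Z(P)$ for the real zero set of a polynomial $P$.

**Lemma 2** (Guth and Katz, 2015; Warren, 1968; Barone and Basu, 2012, Theorem 1.1, respectively)**.** *There is an integer $c_d\ge1$ with the following property. For every finite $A\subset\mathbb R^d$ and integer $\Delta\ge1$, some nonzero polynomial $P$ of degree at most $\Delta$ satisfies:*

1. *Each connected component of $\mathbb R^d\setminus Z(P)$ contains at most $c_d|A|/\Delta^d$ points of $A$.*
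2. *There are at most $c_d\Delta^d$ components.*
3. *If $q\ne0$ has degree at most $n'$, where $1\le n'\le\Delta/2$, then $Z(q)$ meets at most $c_dn'\Delta^{d-1}$ components.*

**Lemma 3.** *Fix an action set, and let the noise be $\mathcal N(0,\sigma^2)$. Suppose $F_1,\dots,F_N$ satisfy $\sup F_i\ge\varepsilon$ for all $i$ and $\sum_iF_i(x)^2\le A\varepsilon^2$ for all actions $x$. If $N\ge16A$ and $4AT\varepsilon^2\le\sigma^2N$, then every algorithm has $\mathbb E\,\mathrm{Reg}_T\ge\varepsilon T/4$ for some $F_i$.*

## 3 Problem Setup

In round $t$ the learner is shown a nonempty set $\mathcal X_t\subseteq\mathcal X$, which may depend on the past. It chooses $x_t\in\mathcal X_t$ and observes only

$$y_t=F(x_t)+\xi_t.$$

Let $r_t=\sup_{\mathcal X_t}F-F(x_t)$ and $\mathrm{Reg}_T=\sum_tr_t$.

In the *penalized problem*, $\mathcal X_t=\mathcal X$ and $F$ is given by (1) with known $\kappa>0$ and $\Lambda$. An *instance* consists of $f,g_1,\dots,g_m$ in the Matérn or SE ball, with a nonempty feasible set. Let $x^*$ maximize $f$ subject to all $g_j\le0$. The regret and CV of the constrained problem are

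$$R_T=\sum_{t=1}^T[f(x^*)-f(x_t)],\qquad V_T=\sum_{t=1}^T\sum_{j=1}^m[g_j(x_t)]^+.$$

This CV allows no cancellation between rounds, so it dominates the one used by Shi and Eryilmaz (2022). In their setting with noiseless constraints the learner can compute $y_t$, so our upper bounds apply there. Our lower bounds concern learners who use only $y_t$.

A penalty has *order* $p\in\{1,2,\dots\}$ if

$$\Lambda(u)=([u]^+)^p\chi(u)\quad\text{with }\chi\in C^\infty(\mathbb R),\ \chi>0.$$

We write $\psi(u)=u^p\chi(u)$. The linear penalty and the exponential penalty $[e^{cu}-1]^+$ of Shi and Eryilmaz have order one. The quadratic penalty has order two.

Two examples show how such observations arise.

**Tuning with Overage Charges:** A service with configuration $x$ earns $f(x)$ and is charged for each resource used beyond its quota. If only net profit is reported, the tuner observes (1) with the linear penalty.

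**Bottleneck Throughput:** Link capacities in a network depend smoothly on a power allocation $x$. The end-to-end capacity is the minimum over cuts of a sum of link capacities. It has the form (2), and an end-to-end measurement does not identify the tight cut.

The following assumption is in force throughout.

**Assumption 1.** *Given the past, $\mathcal X_t$ and $x_t$, the noise $\xi_t$ is zero-mean and $\sigma$-subGaussian, where $\sigma>0$.*

Lower bounds use independent $\mathcal N(0,\sigma^2)$ noise and sufficiently large $T$. They need one constraint, and any others are set to zero. Asymptotic notation treats $d,k,m,\nu,B,\sigma,\Lambda$ and the kernel as fixed.

## 4 Generic Function-space Approach

The usual way to analyze a penalty method is to place $F$ in a ball of some function space and apply a regret bound valid on that ball. All such arguments face the following limit.

**Proposition 1.** *Fix a Matérn ball of any smoothness, a penalty of order one, and $\kappa>0$. Let $\mathcal K=-\mathcal K$ be a convex set of functions containing the penalized reward of every instance. Then every algorithm has $\mathbb E\,\mathrm{Reg}_T=\Omega(T^{(d+1)/(d+2)})$ for some member of $\mathcal K$.*

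*Proof.* Consider affine functions $l(x)=v\cdot x-s$ with $|v|\le1$ and $|s|\le\sqrt d+1$. The function $\psi$ has a smooth inverse near zero. For a small constant $b>0$, the function $g=\psi^{-1}(bl)$ therefore lies in the Matérn ball, and $\Lambda(g)=b[l]^+$. Take $f=0$ with this $g$. If that is infeasible, take $f=-\kappa bl$ and $g=0$ instead. In both cases $F=-\kappa b[l]^+$, so $\pm\kappa b[l]^+\in\mathcal K$.

We now build a narrow peak from these functions, using the Radon transform idea found in Ongie et al. (2020). Fix an odd $d'\ge\max\{d,3\}$. Let $v$ consist of the first $d$ coordinates of a uniform unit vector in $\mathbb R^{d'}$. For every unit $e\in\mathbb R^d$, the density of $v\cdot e$ on $[-1,1]$ is proportional to the polynomial $(1-s^2)^{(d'-3)/2}$.

Let $\varphi$ be the $d'$-th derivative of a smooth function supported in $(-1,1)$ that equals $s^{d'}/d'!$ near zero. Then $\varphi(0)=1$, and $\varphi$ is orthogonal to all polynomials of degree below $d'$. Hence $\Phi(x)=\mathbb E\varphi(v\cdot x)$ is bounded, equals $1$ at the origin, and vanishes for $|x|\ge1$. For $z\in\mathcal X$ and $\rho\le1$,

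$$\rho\,\Phi\Big(\frac{x-z}{\rho}\Big)=\mathbb E\int_{-1}^1\varphi''(s)\,[v\cdot(x-z)-\rho s]^+\,ds.$$

So for $\varepsilon=\kappa b\rho/(2\|\varphi''\|_1)$, the function $2\varepsilon\Phi((\cdot-z)/\rho)$ is a uniform limit of members of $\mathcal K$.

Choose $N\asymp\rho^{-d}$ centers that give disjoint supports, and approximate each peak within $\varepsilon/\sqrt N$. Lemma 3 applies with $A=8\|\varphi\|_\infty^2+2$ when $\rho$ is a small multiple of $T^{-1/(d+2)}$. □

The set $\mathcal K$ may depend on $T$. The proposition therefore also covers growing norm bounds and uniform misspecification. A better analysis has to treat $F$ and $-F$ differently, and the next section does so.

## 5 Minima of Smooth Functions

Partition $\mathcal X$ into $M=w^{-d}$ cubes of side $w$, called cells.

**Assumption 2.** *$F=\min_{j\le k}h_j$ with $|h_j|\le Q$. On each cell, each $h_j$ is within $\eta\in(0,Q]$ of a polynomial of degree at most $n$, where $n\ge1$.*

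Let $D=\binom{n+d}{d}$. For a cell $W$, consider the polynomials of degree at most $n$ that are bounded by $2Q$ on $W$. By a volume argument, this set contains an $\eta$-net, in the supremum norm on $W$, of size at most $(5Q/\eta)^D$. Let $\mathcal G_W$ be the set of minima of $k$ members of the net, with repetition allowed. Define

$$\ell=\log\frac{2M}{\delta}+kD\log\frac{5Q}{\eta},\qquad\beta(N)=6\eta^2N+8\sigma^2\ell.$$

**Algorithm 1** Min-UCB

For $t=1,\dots,T$:

1. For each cell $W$, let $N_W$ be the number of earlier rounds played in $W$, and let $L_W(G)=\sum_{s<t:\,x_s\in W}(y_s-G(x_s))^2$.
2. Set $\mathcal C_W=\{G\in\mathcal G_W:L_W(G)\le\min_{\mathcal G_W}L_W+\beta(N_W)\}$.
3. For $x\in W$, set $U_t(x)=\max_{G\in\mathcal C_W}G(x)$.
4. Play any $x_t\in\mathcal X_t$ with $U_t(x_t)\ge\sup_{\mathcal X_t}U_t-\eta$, and observe $y_t$.

The performance of the algorithm is governed by

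$$\Gamma=k\Big(C_d\,D\log\frac{2DQ}{\eta}\Big)^{C_d\,k\log(2kn)},\tag{3}$$

where $C_d$ is a sufficiently large constant depending only on $d$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $a>0$,*

$$\sum_{t=1}^T\min\{a,r_t\}\le a\Gamma M+21\sqrt\Gamma\,\eta T+18\sigma\sqrt{\Gamma\ell MT}.\tag{4}$$

*For $a=2Q$, the left side is $\mathrm{Reg}_T$.*

*Proof.* See Section A of the Supplementary Material. □

**Corollary 1.** *Let $F=\min_{j\le k}h_j$. With suitable parameters, the following hold with probability at least $1-1/T$.*

1. *If the $h_j$ lie in a Matérn or Hölder ball of smoothness $\nu>0$, then $\mathrm{Reg}_T=\tilde O(T^{(\nu+d)/(2\nu+d)})$.*
2. *If they lie in an SE ball, then $\mathrm{Reg}_T\le\sqrt T\,e^{O((\log\log T)^2)}$.*
3. *If they are polynomials of fixed degree bounded by $B$ on $\mathcal X$, then $\mathrm{Reg}_T=\tilde O(\sqrt T)$.*
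4. *In case 1 with no noise and $\mathcal X_t=\mathcal X$, the best observed value is within $\tilde O(T^{-\nu/d})$ of $\max F$.*

*Proof.* See Section B. □

**Remark 1.** *The exponents of $T$ are optimal, because the class includes single functions. For example, the Matérn lower bounds are $\Omega(T^{(\nu+d)/(2\nu+d)})$ with noise (Scarlett et al., 2017) and $\Omega(T^{-\nu/d})$ for the noiseless error (Bull, 2011).*

### 5.1 Why Corners Do Not Mislead Optimism

The functions $\min\{0,|x-z|^2-\varepsilon\}$ have dips of depth $\varepsilon$ at about $\varepsilon^{-d/2}$ disjoint locations. So the usual eluder dimension is polynomial in $1/\varepsilon$, even for two quadratic pieces. An optimistic learner, however, pays only for models that are too high. The next lemma shows that there are few such errors.

**Lemma 4.** *Let $G^*,G_1,\dots,G_N\in\mathcal G_W$, let $x_1,\dots,x_N\in W$, and let $\tau\ge\eta$. Suppose that for every $i$,*

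$$G_i(x_i)-G^*(x_i)>\tau,\qquad\sum_{s<i}\big(G_i(x_s)-G^*(x_s)\big)^2\le\tau^2.\tag{5}$$

*Then $N\le\Gamma$.*

If a minimum is too high at $x_i$, then every one of its pieces is too high there. At each earlier point, some piece is accurate. If the same piece were accurate at all earlier points, linear algebra would bound $N$. The difficulty is that this piece changes from point to point.

The ordinary Ramsey theorem gives a subsequence on which the piece is fixed, but only of length about $\log N$. That would make the bound on $N$ polynomial in $1/\eta$. For polynomial pieces a much longer subsequence exists.

**Lemma 5.** *Let $x_1,\dots,x_N\in\mathbb R^d$, and let $q_{i,j}$, for $i\le N$ and $j\le k$, be polynomials of degree at most $n$. There are an index $j$ and a set $I\subseteq\{1,\dots,N\}$ with $|I|\ge N^{1/(C_dk\log(2kn))}$ such that*

$$q_{i,j}(x_s)=\min_{j'}q_{i,j'}(x_s)\quad\text{for all }s<i\text{ in }I.$$

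Both lemmas are proved in Section A.

### 5.2 Impacts of $k$ and $d$

The power of $\log T$ in Corollary 1 grows with $k$ and $d$. Some growth is necessary, already for linear pieces.

**Proposition 2.** *Let $d=k\ge2$. For large $T$ there is a finite action set on which minima of $k$ linear functions with coefficients in $[0,1]$ have minimax regret*

$$\Omega\Big(\sqrt T\,(\log T/\log\log T)^{(k-1)/2}\Big).$$

*Proof.* See Section C. □

## 6 Penalized Observations

We now return to the reward (1).

### 6.1 Choice of $\Lambda(\cdot)$

**Theorem 2.** *Fix $\kappa>0$ and a penalty of order $p$.*

1. *Let $p$ be odd. With probability at least $1-1/T$, Algorithm 1 has $\mathrm{Reg}_T=\tilde O(T^{(\nu+d)/(2\nu+d)})$ on Matérn instances. If $\chi$ is entire, it has $\mathrm{Reg}_T\le\sqrt Te^{O((\log\log T)^2)}$ on SE instances.*
2. *Let $p$ be even. For every $\nu$, every algorithm has a Matérn instance on which both $\mathbb E\,\mathrm{Reg}_T$ and $\max\{\mathbb ER_T,\mathbb EV_T\}$ are $\Omega(T^{(2p+d)/(4p+d)})$. If $\chi\equiv1$, this also holds for SE instances.*

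*Hence a penalty preserves the Matérn rate for every $\nu$ if and only if its order is odd.*

*Proof.* See Section D. □

Squaring the linear penalty removes its corner. Yet for the SE kernel, it raises the minimax regret from $T^{1/2+o(1)}$ to at least $T^{(d+4)/(d+8)}$. The reason is the identity

$$g^2-([g]^+)^2=([-g]^+)^2.$$

A smooth objective can cancel the quadratic penalty and leave a narrow peak. The same cancellation with an odd power leaves a dip, which the learner need not find.

### 6.2 Impacts of $\kappa$

Shi and Eryilmaz (2022, Proposition 1) showed that a fixed penalty cannot give sublinear regret and CV on all problems. The next result quantifies this.

**Theorem 3.** *Let $\Lambda(u)=[u]^+$. The upper bounds below hold for Algorithm 1 with probability at least $1-1/T$.*

1. *For Matérn instances and $1\le\kappa\le T^{\nu/(2\nu+2d)}$,*

$$R_T=\tilde O\big(\kappa^{\frac d{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\big),\qquad V_T=\tilde O(T/\kappa).$$

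2. *Both bounds are tight in this range. Every algorithm has $\mathbb ER_T=\Omega(\kappa^{\frac d{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}})$ on some instance. Every algorithm with worst-case $\mathbb ER_T=o(T)$ has $\mathbb EV_T=\Omega(T/\kappa)$ on some instance.*
3. *In case 1, suppose the penalty is exact at level $\kappa/2$, meaning that $f-\frac\kappa2\sum_j[g_j]^+\le f(x^*)$ on $\mathcal X$. Then $V_T=\tilde O(T^{\frac{\nu+d}{2\nu+d}})$.*
4. *For SE instances and $\kappa=T$, we have $R_T\le\sqrt Te^{O((\log\log T)^2)}$ and $V_T\le e^{O((\log\log T)^2)}$.*

*Proof.* See Section E. □

**Remark 2.** *No part of Theorem 3 uses Slater's condition or multiplier updates. When a constant $\kappa$ satisfies the condition in part 3, both metrics attain the unconstrained rate, although no constraint value is ever observed separately.*

## 7 Conclusion

We proved that a minimum of finitely many smooth functions has the same regret exponent as one smooth function, and that no norm bound on the reward can show this. We used the result to classify penalties and to find the regret–CV tradeoff under penalized observations.

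The results are statistical. The powers of $\log T$ are large, and Algorithm 1 enumerates large nets. Three questions remain open: whether $\Gamma$ can be made polynomial in $D$ with an exponent depending only on $k$, whether the SE overhead can be made polylogarithmic, and whether the lower bound for even orders is tight.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Proof of Lemma 5

The case $k=1$ is trivial, so let $k\ge2$. Color the pair $(s,i)$ by the smallest $j$ minimizing $q_{i,j}(x_s)$.

**General position.** Add $j\theta$ to $q_{i,j}$. For sufficiently small $\theta>0$, the $k$ values $q_{i,j}(x_s)$ are distinct for each $(s,i)$, and no color changes. These strict inequalities survive a small movement of the points. We may therefore assume that all coordinates of all points are algebraically independent over $\mathbb Q$.

A nonzero polynomial of degree at most $\Delta$ then vanishes at fewer than $\binom{\Delta+d}{d}\le(\Delta+1)^d$ of the points. Indeed, the determinant of the monomials evaluated at $\binom{\Delta+d}{d}$ points is a nonzero integer polynomial in their coordinates.

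Let $Z_i$ be the zero set of $\prod_{j<j'}(q_{i,j}-q_{i,j'})$. This polynomial is nonzero and has degree at most $n'=k^2n$. On a connected set that avoids $Z_i$, the index minimizing $q_{i,j}$ is constant. Put

$$\Delta=4c_d^2n',\qquad K=\max\{4(\Delta+1)^d,\ 2c_dk\Delta^d\}.$$

**A large rectangle of one color.** We claim that any nonempty index sets $A,J$ have subsets $A',J'$ with $|A'|\ge|A|/K$ and $|J'|\ge|J|/K$ such that $A'\times J'$ has a single color.

If $|A|\le4(\Delta+1)^d$, take one element of $A$ and its most frequent color on $J$.

Otherwise, apply Lemma 2 to $\{x_s:s\in A\}$. At most $|A|/4$ of these points lie on $Z(P)$. For each $i\in J$, the components met by $Z_i$ contain at most

$$c_dn'\Delta^{d-1}\cdot c_d|A|/\Delta^d=|A|/4$$

of the points. So for at least half of the pairs $(s,i)\in A\times J$, the point $x_s$ lies in a component that avoids $Z_i$.

These pairs are covered by the rectangles

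$$\{s\in A:x_s\in O\}\times\{i\in J:Z_i\cap O=\emptyset,\ q_{i,j}\text{ is the smallest piece on }O\},$$

where $O$ is a component and $j\le k$. Each rectangle has one color, and there are at most $c_dk\Delta^d$ of them. One therefore has at least $|A||J|/K$ elements, which proves the claim.

**Recursion.** For a nonempty index set $I$, let $\omega_j(I)$ be the largest size of a subset in which all pairs $s<i$ have color $j$. Set

$$\pi(I)=\prod_{j=1}^k\omega_j(I),\qquad\gamma=\frac1{\log_2(3K)}.$$

We show by induction that $\pi(I)\ge|I|^\gamma$. This is clear for $|I|=1$.

For $|I|\ge2$, split $I$ into a lower part $A$ and an upper part $J$, each of size at least $|I|/3$. The claim gives a rectangle $A'\times J'$ of some color $j$. Then $\omega_j(I)\ge\omega_j(A')+\omega_j(J')$. For every other color $j'$, the value $\omega_{j'}(I)$ is at least both $\omega_{j'}(A')$ and $\omega_{j'}(J')$. Hence

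$$\pi(I)\ge\pi(A')+\pi(J')\ge2\Big(\frac{|I|}{3K}\Big)^\gamma=|I|^\gamma.$$

Some color therefore has a homogeneous set of size at least $N^{\gamma/k}$. Since $\log_2(3K)\le C_d\log(2kn)$, the lemma follows. □

### A.2 Proof of Lemma 4

Some piece $q^*$ of $G^*$ is active at $N/k$ or more of the points. Keep only those indices, noting that (5) is preserved under taking subsequences.

Write $G_i=\min_jq_{i,j}$ and apply Lemma 5. This gives an index $j$ and a subsequence, relabeled $1,\dots,r$, with

$$r\ge(N/k)^{1/(C_dk\log(2kn))}.\tag{6}$$

Put $u_i=q_{i,j}-q^*$. For $s<i$ we have $u_i(x_s)=G_i(x_s)-G^*(x_s)$. Because $G_i$ is a minimum, we also have $u_i(x_i)\ge G_i(x_i)-G^*(x_i)$. Thus

$$u_i(x_i)>\tau,\qquad\sum_{s<i}u_i(x_s)^2\le\tau^2,\qquad\sup_W|u_i|\le4Q.$$

The rest is the usual determinant argument. Take an Auerbach basis $\phi=(\phi_1,\dots,\phi_D)$ of the polynomials of degree at most $n$, normed by the supremum on $W$. Then $|\phi(x)|^2\le D$ on $W$, and $u_i=\theta_i\cdot\phi$ with $|\theta_i|^2\le16Q^2D$. Set

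$$\lambda=\frac{\eta^2}{16Q^2D},\qquad\Sigma_i=\lambda I+\sum_{s<i}\phi(x_s)\phi(x_s)^\top.$$

We have $\theta_i^\top\Sigma_i\theta_i\le\eta^2+\tau^2\le2\tau^2$. By Cauchy–Schwarz, $\phi(x_i)^\top\Sigma_i^{-1}\phi(x_i)\ge1/2$, so $\det\Sigma_{i+1}\ge\frac32\det\Sigma_i$. The trace bound gives $\det\Sigma_{r+1}\le(\lambda+r)^D$. Therefore

$$(3/2)^{r/D}\le1+r/\lambda\le(1+r/D)\cdot16D^2Q^2/\eta^2.$$

It follows that $r\le CD\log(2DQ/\eta)$ for an absolute constant $C$. Together with (6), this gives $N\le\Gamma$. □

### A.3 From Lemma 4 to Regret

By Assumption 2, each cell $W$ has a model $G_W^*\in\mathcal G_W$ with $|G_W^*-F|\le2\eta$ on $W$.

**Confidence sets.** In this step, sums run over earlier rounds played in $W$. Let $S(G)=\sum_s(G-F)^2(x_s)$. For fixed $W$, $G$ and sign, the process

$$\exp\Big(\pm\frac1{2\sigma^2}\sum_s\xi_s(G-F)(x_s)-\frac{S(G)}{8\sigma^2}\Big)$$

is a nonnegative supermartingale starting at $1$. Apply Ville's inequality and a union bound over at most $2M(5Q/\eta)^{kD}$ choices. With probability at least $1-\delta$, for all rounds, cells and models,

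$$\Big|\sum_s\xi_s(G-F)(x_s)\Big|\le\frac{S(G)}4+2\sigma^2\ell.$$

We work on this event. Expanding the squares gives

$$\tfrac12S(G)-4\sigma^2\ell\le L_W(G)-L_W(F)\le\tfrac32S(G)+4\sigma^2\ell.\tag{7}$$

Since $S(G_W^*)\le4\eta^2N_W$, inequality (7) shows that $G_W^*\in\mathcal C_W$ in every round. Each $G\in\mathcal C_W$ satisfies $L_W(G)\le L_W(G_W^*)+\beta(N_W)$, so (7) also gives $S(G)\le4\beta(N_W)$. Consequently,

$$\sum_s(G-G_W^*)^2(x_s)\le8\beta(N_W)+8\eta^2N_W\le10\beta(N_W).\tag{8}$$

**Optimism.** Let $x_t\in W$, and let $G_t\in\mathcal C_W$ attain $U_t(x_t)$. Put $e_t=G_t(x_t)-G_W^*(x_t)\ge0$. We have $F\le U_t+2\eta$ everywhere and $F(x_t)\ge G_W^*(x_t)-2\eta$. The choice of $x_t$ then gives

$$r_t\le e_t+5\eta.\tag{9}$$

**Counting.** Fix a cell visited $N\ge1$ times in total. Write $\beta=\beta(N)$ and fix $\tau\ge\eta$. Process the rounds in this cell with $e_t>\tau$ in time order. Put round $t$ into the first of a sequence of initially empty lists for which

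$$\sum_{s\text{ in the list}}(G_t-G_W^*)^2(x_s)\le\tau^2.$$

The lists are disjoint, so by (8) at most $10\beta/\tau^2$ of them reject any round. Each list satisfies (5). By Lemma 4, the number of rounds in this cell with $e_t>\tau$ is at most $\Gamma(1+10\beta/\tau^2)$.

Let $\tau_0=\sqrt{10\beta\Gamma/N}$, which is at least $\eta$. Integrate the count over $\tau\in(0,a)$, using the trivial bound $N$ for $\tau<\tau_0$. This gives

$$\sum_{t:\,x_t\in W}\min\{a,e_t\}\le N\tau_0+a\Gamma+\frac{10\beta\Gamma}{\tau_0}\le a\Gamma+16\sqrt\Gamma\,\eta N+18\sigma\sqrt{\Gamma\ell N}.$$

Now sum over cells. The square roots of the visit counts add up to at most $\sqrt{MT}$. Adding the term $5\eta T$ from (9) proves (4). Finally, $r_t\le2Q$ gives the last statement of the theorem. □

## B Proofs of Lemma 1 and Corollary 1

**Lemma 1.** The Hölder case is Taylor's theorem. For a kernel with spectral density $\mu$, each member of the ball can be written as

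$$h(x)=\int a(\omega)e^{i\omega\cdot x}\mu(\omega)\,d\omega,\qquad\int|a|^2\mu\le B^2.$$

Let $z$ be the center of $W$. The degree-$n$ Taylor polynomial of $e^{i\omega\cdot x}$ at $z$ has error at most $(\sqrt d\,w|\omega|)^{n+1}/(n+1)!$ on $W$.

For the Matérn kernel, $\mu(\omega)\le C(1+|\omega|)^{-2\nu-d}$. Replace the exponential by its Taylor polynomial of degree $n=\lceil\nu\rceil$ when $|\omega|\le1/w$, and by zero otherwise. Take real parts. By Cauchy–Schwarz, the squared error is at most

$$CB^2\int\min\{1,w|\omega|\}^{2n+2}\mu(\omega)\,d\omega=O(B^2w^{2\nu}).$$

For the SE kernel, $\mu$ is Gaussian and $\int|\omega|^{2n+2}\mu\le C^{n+1}(n+1)!$. Use the Taylor polynomial at all frequencies, with $w=1$. The error is at most $BC^{n+1}/\sqrt{(n+1)!}=O(B2^{-n})$.

For part 3, let $q$ be the approximant of $h$ just constructed. In the Matérn case put $\alpha=\min\{\nu,1\}/2$. Since $\int|\omega|^{2\alpha}\mu<\infty$, Cauchy–Schwarz gives $|h-h(z)|=O(w^\alpha)$ on $W$. Let $P$ be the Taylor polynomial of $\psi$ at $h(z)$ of degree $\lceil\nu/\alpha\rceil$. Both $|\psi(h)-P(h)|$ and $|P(h)-P(q)|$ are $O(w^\nu)$, so $P\circ q$ is the required polynomial.

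In the SE case, let $P$ be the degree-$n$ Taylor polynomial of the entire function $\psi$ at zero. The values of $h$ and $q$ lie in a fixed bounded interval. Hence $|\psi(h)-\psi(q)|$ and $|\psi(q)-P(q)|$ are both $O(2^{-n})$. □

**Corollary 1.** Take $\delta=1/T$, $Q=O(1)$ and $a=2Q$ in (4).

For part 1, take $1/w=\lceil T^{1/(2\nu+d)}\rceil$, $n=\lceil\nu\rceil$ and $\eta=CBw^\nu$. Then $\Gamma$ and $\ell$ are polylogarithmic in $T$. Each of $M$, $\eta T$ and $\sqrt{MT}$ is $O(T^{(\nu+d)/(2\nu+d)})$.

For parts 2 and 3, take $M=1$ and $\eta=1/T$. In part 3 the degree is fixed, so $\Gamma$ is polylogarithmic. In part 2 take $n=O(\log T)$. Whenever $n$ is polylogarithmic in $T$ and $Q/\eta$ is polynomial in $T$, formula (3) gives $\Gamma=e^{O((\log\log T)^2)}$.

For part 4, take $n$ and $\eta=CBw^\nu$ as in part 1, but with $M\asymp T/\log^{c}T$. Choose the constant $c$ so large that $\Gamma M\le T/2$. Zero noise satisfies Assumption 1 for every $\sigma>0$, so we may take $\sigma=\eta/(18\sqrt\ell)$. With $a=50\sqrt\Gamma\eta$, the right side of (4) is at most $aT/2+22\sqrt\Gamma\eta T<aT$. Some round therefore has $r_t<a=\tilde O(T^{-\nu/d})$. □

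## C Proofs of Lemma 3 and Proposition 2

**Lemma 3.** Let $\mathbb P_i$ be the law of the interaction under $F_i$, and let $\mathbb P_0$ be the law under the zero function. By the chain rule,

$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{AT\varepsilon^2}{2\sigma^2N}\le\frac18.$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $T_i$ count the rounds with $F_i(x_t)>\varepsilon/2$. Each round is counted by at most $4A$ indices, so the average of $\mathbb E_0T_i$ is at most $T/4$. Some $i$ therefore has $\mathbb E_iT_i\le T/2$. Each uncounted round costs at least $\varepsilon/2$, which proves the lemma. □

**Proposition 2.** Put $\theta=(\log T)^{-k}$ and $L=\lfloor\log T/(4k\log\log T)\rfloor$, so that $\theta^{-L}\le T^{1/4}$. There are $N=\binom{L+k-1}{k-1}$ vectors $\alpha\in\mathbb Z_{\ge0}^k$ with sum $L$. Let $\varepsilon=\sigma\sqrt{N/(8T)}$. For each such $\alpha$, define the action and reward

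$$x_\alpha=(\theta^{\alpha_1},\dots,\theta^{\alpha_k}),\qquad F_\alpha(x)=\min_j\ \varepsilon\theta^{-\alpha_j}x(j).$$

For large $T$ the coefficients are at most $1$, and $32\le N\le\theta^{-2}$.

Clearly $F_\alpha(x_\alpha)=\varepsilon$. If $\alpha'\ne\alpha$, then $\alpha'_j>\alpha_j$ for some $j$, so $0\le F_\alpha(x_{\alpha'})\le\varepsilon\theta$. Lemma 3 applies with $A=2$ and gives regret $\Omega(\sqrt{NT})$. □

## D Proof of Theorem 2

**Odd order.** Here $\psi(u)$ has the sign of $u$, so $\Lambda=[\psi]^+$. Hence

$$F=\min_{S\subseteq\{1,\dots,m\}}\Big(f-\kappa\sum_{j\in S}\psi(g_j)\Big).\tag{10}$$

By Lemma 1, these $k=2^m$ pieces satisfy Assumption 2. In the Matérn case, $n=O(1)$ and $\eta=O(w^\nu)$. In the SE case, $M=1$, $\eta=1/T$ and $n=O(\log^2T)$. The computations in the proof of Corollary 1 now give both bounds.

**Even order.** For $z\in\mathcal X$ and $\rho\le1$, put

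$$g_z(x)=b\,e^{-\alpha|x|^2}\big(|x-z|^2-\rho^2\big),\qquad f_z=\kappa\,\psi(g_z).$$

For the Matérn kernel take $\alpha=0$. Every derivative of fixed order of either function is $O(b)$ near $\mathcal X$, so both norms are $O(b)$.

For the SE kernel $e^{-|x-x'|^2/(2u^2)}$ with $\chi\equiv1$, take $\alpha=1/(2pu^2)$. A polynomial times $e^{-c|x|^2}$ belongs to this RKHS when $0<c<u^{-2}$. Indeed, its squared Fourier transform divided by the spectral density is a polynomial times $e^{-(1/c-u^2)|\omega|^2/2}$, which is integrable. Both $g_z$ and $f_z$ have this form, with $c=\alpha$ or $c=p\alpha$, bounded degree, and coefficients $O(b)$. Their norms are again $O(b)$.

Fix $b>0$ so that the norms are at most $B$ for all $z$ and $\rho$. The penalized reward is

$$F_z=\kappa\,\psi(g_z)\,\mathbf 1\{|x-z|\le\rho\}.$$

Since $p$ is even, $0\le F_z\le C\rho^{2p}$ and $F_z(z)\ge c\rho^{2p}$. Choose $N\asymp\rho^{-d}$ centers with disjoint balls. Lemma 3 applies with $\varepsilon=c\rho^{2p}$ and constant $A$, when $\rho$ is a small multiple of $T^{-1/(4p+d)}$. This gives the bound on $\mathbb E\,\mathrm{Reg}_T$.

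On these instances $\max F_z=f_z(x^*)$. Hence

$$\mathrm{Reg}_T=R_T+\kappa\sum_t\Lambda(g_z(x_t))\le R_T+CV_T,$$

which gives the bound on $\max\{\mathbb ER_T,\mathbb EV_T\}$. Finally, $(2p+d)/(4p+d)$ exceeds the Matérn exponent whenever $\nu>2p$. □

## E Proof of Theorem 3

**Upper bounds.** Since $\max F\ge F(x^*)=f(x^*)$,

$$f(x^*)-f(x_t)+\kappa\sum_j[g_j(x_t)]^+\le r_t.$$

Using $|f|\le B$, we obtain

$$R_T\le\sum_t\min\{2B,r_t\},\qquad\kappa V_T\le\mathrm{Reg}_T+2BT.\tag{11}$$

Under the exactness condition, the same per-round inequality gives $\kappa V_T\le2\,\mathrm{Reg}_T$.

The pieces in (10) now have norm $O(\kappa)$, so we take $Q\asymp\kappa$. For the Matérn kernel, choose $1/w=\lceil(\kappa^2T)^{1/(2\nu+d)}\rceil$ and $\eta\asymp\kappa w^\nu$. Then

$$\eta T\asymp\sqrt{MT}\asymp\kappa^{\frac d{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\le T.$$

The condition $\kappa\le T^{\nu/(2\nu+2d)}$ gives $\kappa^2M=O(T)$, and hence $QM=O(\sqrt{MT})$. Theorem 1 therefore yields $\mathrm{Reg}_T=\tilde O(\sqrt{MT})$. Parts 1 and 3 follow.

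For part 4, take $M=1$, $\eta=1/T$ and $n=O(\log T)$. Apply (4) with $a=2B$ to the first inequality of (11), and with $a=2Q=O(T)$ to the second.

**Lower bound on regret.** Fix a smooth $\zeta$ with values in $[0,1]$ that equals $0$ for $x(1)\le1/3$ and $1$ for $x(1)\ge2/3$. Let $Y=\sum_t\zeta(x_t)\in[0,T]$.

Set $w=(\kappa^2T)^{-1/(2\nu+d)}$ and $\varepsilon=c\kappa w^\nu$ for a small constant $c$. In the stated range of $\kappa$ we have $\varepsilon\le c$. Take $N\asymp w^{-d}$ smooth bumps $b_i\ge0$ with maximum $1$, norm $O(w^{-\nu})$, and disjoint supports inside $\mathcal X\cap\{x(1)\ge2/3\}$. Consider the instances

$$(f,g)_0=(-\varepsilon\zeta,\ 0),\qquad(f,g)_i=\big(\varepsilon\zeta,\ 2\varepsilon(\zeta-b_i)/\kappa\big).$$

All norms are $O(c)$, and hence at most $B$ for small $c$. Since $\zeta\ge b_i$, the penalized rewards are $F_0=-\varepsilon\zeta$ and $F_i=F_0+2\varepsilon b_i$.

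In instance $0$ we have $R_T=\varepsilon Y$. In instance $i$ the maximizer of $b_i$ is feasible, so $R_T=\varepsilon(T-Y)$. The average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $2T\varepsilon^2/(\sigma^2N)=O(c^2)$, which is at most $1/8$ for small $c$. As in the proof of Lemma 3,

$$\mathbb E_0Y+\frac1N\sum_i\mathbb E_i(T-Y)\ge\frac{3T}4.$$

Some instance therefore has $\mathbb ER_T\ge3\varepsilon T/8$, which is of the claimed order.

**Lower bound on CV.** For a small constant $b>0$, consider the instances $(b\zeta,\,0)$ and $(2b\zeta,\,b\zeta/\kappa)$. Both have penalized reward $b\zeta$, so $Y$ has the same law under both. The first has $R_T=b(T-Y)$, and the second has $V_T=bY/\kappa$. Sublinear expected regret on the first forces $\mathbb EY\ge T/2$ for large $T$. The second then has $\mathbb EV_T\ge bT/(2\kappa)$. □
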